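# An Axiomatic Classification of Convergences of Convex Sets and the Continuity of the Fenchel Correspondence

Claude

*Autonomous unpublished manuscript*

Sequential convergences of closed convex sets, defined on a class of Banach spaces stable under products, are classified under four requirements: insensitivity to errors which vanish on bounded sets, the sandwich rule, continuity of the elementary operations with a fixed set, and the diagonal lemma. There are exactly four such convergences on the class of separable Hilbert spaces, on the class of all separable reflexive spaces, and on the class of all spaces with separable dual. Two of them are metrizable: slice convergence (Mosco convergence in the reflexive case) and Attouch–Wets convergence. On the first two classes these are also the only ones for which the Fenchel correspondence is continuous. On the class of all Banach spaces either property singles out Attouch–Wets convergence.

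---

A closed subspace of a Hilbert space may vary continuously in two familiar ways, according as its projector varies continuously in the strong operator topology or in norm. Both notions extend to convex sets and convex functions. The first becomes the convergence of Mosco and the second that of Attouch and Wets [3], and the Fenchel correspondence is continuous for both [4, 12, 13]. In finite dimensions they reduce to the convergence studied by Wijsman [18]. Contesse and Penot [9], who start from this plurality of meanings, trace the continuity of conjugacy back to one geometric fact: polarity exchanges a lower limit with an upper limit. They then look for the appropriate pair of limits in nonreflexive spaces. Many convergences have been proposed for similar purposes (see [6, 15]), and one would like to know how many there can be.

Our purpose is to show that there are very few, provided the convergence lends itself to the usual manipulations. We ask that it ignore errors tending to zero on bounded sets, and that a sequence caught between two sequences with the same limit converge. We also ask that linear images of bounded sequences, and sums, hulls and qualified intersections with a *fixed* bounded set, be continuous, and that diagonal sequences can be extracted from iterated limits. The convergence is supposed to be defined on a class of spaces stable under products. No formula for it is assumed, and duality is not mentioned.

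For the separable Hilbert spaces, for the class of all separable reflexive spaces, and for the class of all spaces with separable dual, we prove that such a convergence has a lower half and an upper half, each of which is either pointwise or uniform. This leaves four possibilities. Only two are metrizable, and in the first two cases only the same two make the Fenchel correspondence continuous. If the class contains a space such as $L^1[0,1]$ or $C[0,1]$, Attouch–Wets convergence is the only metrizable solution. Within these axioms such spaces therefore have no metrizable substitute for Mosco convergence.

The proof starts from a single convergent sequence which does not converge uniformly. Convex relations transport its defect to any family of disjointly placed perturbations. The diagonal lemma, applied in a space containing a tree of copies of the given one, turns these into a small perturbation of all the remote coordinates at once. By iteration one obtains the convergence of Galerkin approximations, and these control all other sequences. The axioms are presented in Section 1 and the classification in Section 2. The auxiliary spaces are constructed in Section 3. Section 4 deals with metrizability and conjugacy.

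The closest earlier works seem to be those of Sonntag and Zălinescu [15] and of Beer and Lucchetti [8]. They arrange the known convergences in families generated by geometric functionals, whereas we determine all the convergences having prescribed properties. Beer and Borwein [7] showed that the good behavior of Mosco convergence characterizes reflexivity, and Beer [5] developed slice convergence as a replacement. Correa, Pérez-Aros and Santander [10] recently studied the duality between strong and weak* epiconvergence in weakly compactly generated spaces. These results concern convergences given in advance. That the classical convergences satisfy our axioms is essentially known; the new point is the converse. From Banach space theory we borrow theorems of Stegall [16], Zippin [19], and Davis, Figiel, Johnson and Pełczyński [11].

## 1. Description of Variational Convergences

All spaces are real Banach spaces, and products carry the maximum norm. The closed unit ball of $X$ is denoted by $B_X$ or $B$, and the set of nonempty closed convex subsets of $X$ by $\mathscr C(X)$. We put

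$$e(A,C)=\sup_{x\in A}d(x,C),\qquad e(\varnothing,C)=0,\qquad h(\varphi,C)=\sup_{x\in C}\varphi(x)\quad(\varphi\in X^*).$$

A sequence of sets is *bounded* if its terms lie in one ball. Two sequences $(C_n)$, $(D_n)$ are *asymptotic* if

$$e(C_n\cap rB,D_n)+e(D_n\cap rB,C_n)\to0\qquad\text{for each } r>0.$$

By a *class* we always mean a class $\mathfrak B$ of Banach spaces which is stable under isomorphisms and finite products, and which contains $\mathbb R$ and some infinite-dimensional space.

A *convergence* $c$ on $\mathfrak B$ assigns to each $X\in\mathfrak B$ a relation $C_n\to C$ between sequences and elements of $\mathscr C(X)$, subject to the usual rules. Limits are unique, constant sequences converge to their value, and subsequences of a convergent sequence have the same limit. Moreover $C_n\to C$ whenever each subsequence has a subsequence with limit $C$ (Urysohn's rule). Finitely many terms are then irrelevant, and we allow them to be undefined. We write $\lim_k\lim_nC_{k,n}=C$ when $(C_{k,n})_n$ has a limit $C_k$ for each $k$ and $C_k\to C$.

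**1.1. DEFINITION.** A convergence on $\mathfrak B$ is *variational* if the following hold for all $X,Y\in\mathfrak B$.

$(V_1)$ If $C_n\to C$ and $(D_n)$ is asymptotic to $(C_n)$, then $D_n\to C$.

$(V_2)$ If $A_n\subset C_n\subset D_n$, $A_n\to C$ and $D_n\to C$, then $C_n\to C$.

$(V_3)$ Let $C_n\to C$ in $\mathscr C(X)$.

- (a) If $(C_n)$ and $D\in\mathscr C(Y)$ are bounded and $A:X\to Y$ is linear and continuous, then $\operatorname{cl}(AC_n+D)\to\operatorname{cl}(AC+D)$.
- (b) If $(C_n)$ and $D\in\mathscr C(X)$ are bounded, then $\overline{\rm co}(C_n\cup D)\to\overline{\rm co}(C\cup D)$.
- (c) If $D\in\mathscr C(X)$ is bounded and $C$ meets $\operatorname{int}D$, then $C_n\cap D\neq\varnothing$ for large $n$ and $C_n\cap D\to C\cap D$.

$(V_4)$ If $\lim_k\lim_nC_{k,n}=C$, there are strictly increasing sequences $(k_i)$, $(n_i)$ with $C_{k_i,n_i}\to C$.

Axiom $(V_4)$ is a weak form of the diagonalization lemma used throughout [2]. By shifting the indices one may require in it that $n_i>N(k_i)$, where $N$ is any prescribed function. It holds for every first countable topology. Since such a topology is determined by its convergent sequences, our results apply in particular to first countable Hausdorff topologies satisfying $(V_1)$–$(V_3)$.

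The examples are obtained from two lower and two upper conditions:

$(L)$ $d(x,C_n)\to0$ for each $x\in C$.

$(L_u)$ $e(C\cap rB,C_n)\to0$ for each $r>0$.

$(U)$ Each bounded convex set at positive distance from $C$ is disjoint from $C_n$ for large $n$.

$(U_u)$ $e(C_n\cap rB,C)\to0$ for each $r>0$.

Clearly $(L_u)$ implies $(L)$ and $(U_u)$ implies $(U)$. The conjunction $(L,U)$ is *slice convergence*. It coincides with Mosco convergence when $X$ is reflexive, and it is metrizable when $X^*$ is separable. The conjunction $(L_u,U_u)$ is *Attouch–Wets convergence*, which is always metrizable, and $(L,U_u)$ is *bounded proximal convergence*. For these facts see [5, 6]. The fourth combination is $(L_u,U)$.

For a sequence contained in $MB$, condition $(U)$ is equivalent to

$$\limsup_n h(\varphi,C_n)\leqslant h(\varphi,C)\qquad\text{for each }\varphi\in X^*.\tag{1}$$

Indeed (1) implies $(U)$ by the separation theorem. For the converse one applies $(U)$ to the sets $\{x\in MB:\varphi(x)\geqslant h(\varphi,C)+\varepsilon\}$.

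**1.2. PROPOSITION.** *On any class the four combinations above are convergences satisfying $(V_1)$–$(V_3)$. Axiom $(V_4)$ holds for $(L_u,U_u)$ in every space, for $(L,U_u)$ in separable spaces, and for all four in spaces with separable dual.*

*Proof.* If $C$ and $C'$ are two limits of $(C_n)$ and $x\in C\setminus C'$, a small ball centered at $x$ is eventually met by $C_n$ in view of $(L)$ and eventually missed in view of $(U)$. Thus limits are unique. The other rules, $(V_1)$ and $(V_2)$ follow directly for each of the four conditions. (To get $(V_1)$ for $(U)$, enlarge the given convex set by a small ball.)

For bounded sequences with bounded limit, $(L_u)$ means $e(C,C_n)\to0$, $(U_u)$ means $e(C_n,C)\to0$, and $(U)$ means (1). These conditions, as well as $(L)$, are preserved by the operations of $(V_3)$(a) and (b).

For $(V_3)$(c) we use a classical estimate (see [14]). Suppose $z+\rho B\subset D\subset MB$, and let $E$ be a convex set containing $z$. Then

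$$d(x,E\cap D)\leqslant 2M\rho^{-1}d(x,E)\qquad\text{for } x\in D.\tag{2}$$

In fact, let $x'\in E$, $\eta=\|x'-x\|>0$ and $t=\eta/(\eta+\rho)$. The point

$$(1-t)x'+tz=(1-t)x+t\bigl(z+\rho\eta^{-1}(x'-x)\bigr)$$

belongs to $E\cap D$ and lies within $2Mt$ of $x$.

If $C$ meets $\operatorname{int}D$ and $(L)$ holds, (2) applies with the same $\rho$ to $E=C$ and to $E=C_n$ for large $n$. The choice $E=C_n$ transfers $(L)$ and $(L_u)$ to the intersections, and the choice $E=C$ transfers $(U_u)$. The latter also transfers $(U)$, since it shows that $W\cap D$ is at positive distance from $C$ whenever $W$ is at positive distance from $C\cap D$.

Finally let $C_{k,n}\to C_k$ and $C_k\to C$. When the spaces in question are separable, take dense sequences $(x_j)$ in $X$ and $(\varphi_i)$ in $X^*$. Choose $n_k>n_{k-1}$ so large that $E_k=C_{k,n_k}$ satisfies the two relevant lines among

$$\begin{aligned}
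(L):&\quad d(x_j,E_k)\leqslant d(x_j,C_k)+1/k &&(j\leqslant k),\\
(L_u):&\quad e(C_k\cap kB,E_k)\leqslant1/k,\\
(U):&\quad h(\varphi_i,E_k\cap jB)\leqslant h(\varphi_i,C_k\cap jB)+1/k&&(i\leqslant k,\ d(0,C_k)<j\leqslant k),\\
(U_u):&\quad e(E_k\cap kB,C_k)\leqslant1/k.
\end{aligned}$$

Then $E_k\to C$. In the case of $(U)$ one first obtains (1) for $(E_k\cap jB)$ and each integer $j>d(0,C)$, and then takes $j$ so large that $jB$ contains the given convex set. ∎

From now on $c$ is a variational convergence on a class $\mathfrak B$, and arrows between sets refer to $c$.

**1.3. LEMMA.** *Let $X,Y\in\mathfrak B$.*

(a) *A bounded convergent sequence satisfies $(L)$ and $(U)$.*

(b) *$C_n\to C$ iff $C_n\cap jB\to C\cap jB$ for each integer $j>d(0,C)$. Hence a variational convergence is determined by its bounded convergent sequences and their limits.*

(c) *Let $C_n\to C$ be a bounded sequence in $\mathscr C(X)$ and let $D\in\mathscr C(Y)$ be bounded. Let $R\subset X\times Y$ be a closed convex set whose interior meets $C\times D$. Then $R_D(C_n)\to R_D(C)$, where*

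$$R_D(C)=\operatorname{cl}\{y\in D:\ (x,y)\in R\text{ for some }x\in C\}.$$

*Proof.* (a) Condition $(L)$ follows from $(V_3)$(c) applied to balls centered at points of $C$. In particular $C$ lies in every closed ball containing the $C_n$.

For $\varphi\in X^*$ we have $\operatorname{cl}\varphi(C_n)\to\operatorname{cl}\varphi(C)$ in $\mathscr C(\mathbb R)$. If the endpoints of these intervals tend to $a$ and $b$ along a subsequence, that subsequence converges to $[a,b]$ by $(V_1)$. Uniqueness of limits gives $b=h(\varphi,C)$, whence (1).

(b) Necessity is $(V_3)$(c). Conversely, $C\cap jB\to C$ by $(V_1)$, so that $(V_4)$ yields $C_{n_i}\cap j_iB\to C$ with $j_i\to\infty$. By $(V_1)$, $C_{n_i}\to C$. The same argument applies to each subsequence, and Urysohn's rule concludes.

(c) Intersecting $R$ with a large ball, we may suppose it is bounded. The set $R_D(C)$ is obtained by forming $C\times D=C\times\{0\}+\{0\}\times D$, intersecting with $R$, and taking the closure of the projection on $Y$. Each step is covered by $(V_3)$. ∎

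In the same way, $D$ may be unbounded in $(V_3)$(c) when the sequence is bounded. The next lemma combines the three remaining axioms.

**1.4. LEMMA.** *Let $(E_n)$ be a sequence in $\mathscr C(X)$. Suppose that $\lim_k\lim_nA_{k,n}=\lim_k\lim_nD_{k,n}=C$ and*

$$\lim_k\limsup_n e(A_{k,n},E_n)=0,\qquad\lim_k\limsup_n e(E_n,D_{k,n})=0.$$

*Then $E_n\to C$.*

*Proof.* The assumptions pass to subsequences in $n$, so it suffices to find one subsequence of $(E_n)$ with limit $C$. Apply $(V_4)$ to $(A_{k,n})$, and then to $(D_{k,n})$ restricted to the indices $n$ just selected. Each time we require $n$ to be large in terms of $k$. After relabeling a subsequence of $(E_n)$ we get $A_n\to C$, $D_n\to C$ and $\eta_n\to0$ with $e(A_n,E_n)<\eta_n$ and $e(E_n,D_n)<\eta_n$. Then

$$E_n\cap\operatorname{cl}(A_n+\eta_nB)\subset E_n\subset\operatorname{cl}(D_n+\eta_nB).$$

The two outer sets are within Hausdorff distance $\eta_n$ of $A_n$ and $D_n$, respectively. The result follows from $(V_1)$ and $(V_2)$. ∎

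When only one of the two double sequences is specified in an application of this lemma, the other is understood to be constant with value $C$.

## 2. Classification of Variational Convergences

Let $\mathbb N=\{1,2,\dots\}$ and $\mathscr N=\mathbb N^{\mathbb N}$. Let $T$ be the set of nonempty finite sequences of positive integers, and let $|s|$ be the length of $s\in T$. For $\alpha,\beta\in\mathscr N$ we denote by $\alpha|n$ the initial segment of $\alpha$ of length $n$, and by $\alpha\wedge\beta\in\{0,1,\dots,\infty\}$ the length of their longest common initial segment.

**2.1. DEFINITION.** Let $(P_n)_{n\geqslant0}$ be continuous finite-rank projections of $X$ such that $P_nP_m=P_{\min(n,m)}$ and $P_nx\to x$ for each $x$. Put $P_\infty=I$. A Banach space $Z$ is a *ramification* of $X$ if, for some such sequence, there are uniformly bounded linear operators $J_\alpha:X\to Z$ and $S_\alpha:Z\to X$ with

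$$S_\beta J_\alpha=P_{\alpha\wedge\beta}\qquad\text{for all }\alpha,\beta\in\mathscr N.$$

A class $\mathfrak B$ is *ample* if each of its members embeds isomorphically in a member of $\mathfrak B$ which has a ramification in $\mathfrak B$.

For instance $\ell^2(T)$ is a ramification of $\ell^2$, with one copy of $\ell^2$ along each branch of $T$. The members of an ample class are separable. Section 3 shows that the classes mentioned in the abstract, other than the class of all Banach spaces, are ample. Our main result is the following.

**2.2. THEOREM.** *Let $\mathfrak B$ be an ample class.*

(a) *If all members of $\mathfrak B$ have separable duals, there are exactly four variational convergences on $\mathfrak B$, namely $(L,U)$, $(L_u,U)$, $(L,U_u)$ and $(L_u,U_u)$.*

(b) *Otherwise there are exactly two, namely $(L,U_u)$ and $(L_u,U_u)$.*

We say that $c$ is *lower uniform* if $e(C,C_n)\to0$ for every bounded sequence $C_n\to C$ in every member of $\mathfrak B$. We say that it is *upper uniform* if $e(C_n,C)\to0$ for all such sequences. By Lemma 1.3(b) this means that $c$ implies $(L_u)$, respectively $(U_u)$.

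The first two lemmas show that one exception to uniformity produces many. Ampleness is not assumed until the proof of the theorem itself.

**2.3. LEMMA.** *If $c$ is not lower uniform, there exists $\theta\in\,]0,1[$ with the following property. Let $W$ be a nonempty bounded subset of a space $Y\in\mathfrak B$, and let $(p_m)$ be an equi-Lipschitzian sequence of convex functions on $Y$. Suppose that for each $y\in W$ all the numbers $p_m(y)$ are at most $1$, and at most one of them is positive. Then, for $D=\overline{\rm co}\,W$,*

$$D\cap\{p_m\leqslant\theta\}\to D.$$

*Proof.* Passing to a subsequence of an exceptional sequence, we find $C_m\to C$ in a ball $MB_X$, a number $a>0$, and points $x_m\in C$ with $d(x_m,C_m)\geqslant a$. Choose $\varphi_m\in X^*$ of norm one with $\varphi_m(x_m)\geqslant h(\varphi_m,C_m)+a$. Set

$$u_m(x)=1+\frac{\varphi_m(x-x_m)}{2M},\qquad\delta=\frac a{4M},\qquad\theta=1-\delta.\tag{3}$$

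Then $u_m\geqslant0$ on $MB_X$, $u_m(x_m)=1$, and $u_m\leqslant1-2\delta$ on $C_m$. Consider the closed convex set

$$R=\{(x,y)\in X\times Y:\ p_j(y)\leqslant u_j(x)+\delta\text{ for all }j\}.$$

Given $y\in W$, choose $m$ such that $p_j(y)\leqslant0$ for $j\neq m$. Then $p_j(y)\leqslant u_j(x_m)$ for all $j$. As the functions are equi-Lipschitzian, $(x_m,y)$ is interior to $R$. Thus the closed convex set $R_D(C)$ contains $W$, so it equals $D$. Lemma 1.3(c) gives $R_D(C_m)\to D$. Since

$$R_D(C_m)\subset D\cap\{p_m\leqslant\theta\}\subset D,$$

the conclusion follows from $(V_2)$. ∎

**2.4. LEMMA.** *If $c$ is not upper uniform, there exists $\theta\in\,]0,1[$ with the following property. Let $Y\in\mathfrak B$ and let $(W_m)$ be a sequence of subsets of $rB_Y$. Let $\mathscr P$ be an equi-Lipschitzian family of convex functions on $Y$. Suppose that each $p\in\mathscr P$ satisfies $p(0)\leqslant0$, is at most $1$ on every $W_m$, and takes positive values on at most one $W_m$. Then, for $D=\{y\in rB_Y:p(y)\leqslant\theta\text{ for all }p\in\mathscr P\}$,*

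$$\overline{\rm co}(D\cup W_m)\to D.$$

*Proof.* This time we find $C_m\to C$ in $MB_X$, points $x_m\in C_m$, and functionals $\varphi_m$ of norm one with $\varphi_m(x_m)\geqslant h(\varphi_m,C)+a$. With the notation (3), $u_m\geqslant0$ on $MB_X$, $u_m(x_m)=1$, and $u_m\leqslant1-2\delta$ on $C$.

For $p\in\mathscr P$ choose $m(p)$ such that $p\leqslant0$ on $W_m$ whenever $m\neq m(p)$. Let

$$R=\{(x,y):\ p(y)\leqslant u_{m(p)}(x)+\delta\text{ for all }p\in\mathscr P\}.$$

The interior of $R$ contains $C\times\{0\}$, and $R$ contains $\{x_m\}\times W_m$. Hence $E_m=R_{rB}(C_m)$ contains $W_m$ and converges to $R_{rB}(C)$, which is a subset of $D$. By $(V_3)$(b), $\overline{\rm co}(D\cup E_m)\to D$, and $(V_2)$ concludes. ∎

These lemmas will be applied to the perturbations attached to the sets $\{\alpha\in\mathscr N:\alpha(n)=m\}$. For fixed $n$ these sets are disjoint. But whatever diagonal $(n_i,m_i)$ is provided by $(V_4)$, some $\alpha$ satisfies $\alpha(n_i)=m_i$ for all $i$. We say that such an $\alpha$ *follows the diagonal*. This is the classical device for showing that pointwise convergence on $\mathscr N$ has no diagonal property.

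Recall that a space is *Asplund* if its separable subspaces have separable duals.

**2.5. PROPOSITION.** *If $\mathfrak B$ contains a space $Y$ which is not Asplund, then $c$ is upper uniform.*

*Proof.* Suppose not. Take $\theta$ from Lemma 2.4 and $\varepsilon>0$ with $1-2\varepsilon>\theta$.

By Stegall's theorem [16], a separable space with nonseparable dual contains a bounded family $(x_s)$ indexed by finite binary sequences, and its dual contains a bounded family $(\varphi_\alpha)$ indexed by infinite binary sequences, such that

$$|\varphi_\alpha(x_s)-1|\leqslant\varepsilon\ \text{ if $s$ is an initial segment of }\alpha,\qquad|\varphi_\alpha(x_s)|\leqslant\varepsilon\ \text{ otherwise.}$$

We apply this to a subspace of $Y$ and extend the functionals to $Y$. Coding the integer $m$ by $m$ zeros followed by a one, we obtain families with the same properties indexed by $T$ and $\mathscr N$.

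Let $\mathscr P=\{\varphi_\alpha-\varepsilon:\alpha\in\mathscr N\}$, $r=\sup\|x_s\|$ and $W_{n,m}=\{x_s:|s|=n,\ s(n)=m\}$. For each $n$, Lemma 2.4 gives $\overline{\rm co}(D\cup W_{n,m})\to D$ as $m\to\infty$, with $D$ independent of $n$. By $(V_4)$ there is a diagonal with $\overline{\rm co}(D\cup W_{n_i,m_i})\to D$. Let $\alpha$ follow it. The $i$th set contains $x_{\alpha|n_i}$, at which $\varphi_\alpha-\varepsilon\geqslant1-2\varepsilon$, whereas $\varphi_\alpha-\varepsilon\leqslant\theta$ on $D$. This contradicts (1) and Lemma 1.3(a). ∎

If $X$ has a ramification we put $P_{-1}=0$ and use on $X$ the equivalent norm

$$|x|=\sup\{\|(P_m-P_k)x\|:\ -1\leqslant k<m\leqslant\infty\}.$$

For this norm all the projections $P_m-P_k$ have norm at most one. In the following key step $B$ is the corresponding unit ball.

**2.6. PROPOSITION.** *Suppose $X\in\mathfrak B$ has a ramification $Z\in\mathfrak B$.*

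(a) *If $c$ is not lower uniform, then $P_nB\to B$.*

(b) *If $c$ is not upper uniform, then $(I-P_n)B\to\{0\}$.*

*Proof.* If $\alpha(n)\neq\beta(n)$ then $\alpha\wedge\beta<n$, so that

$$(I-P_n)S_\beta J_\alpha=S_\beta J_\alpha(I-P_n)=0.\tag{4}$$

(a) Take $\theta$ from Lemma 2.3. For $t>0$ the sets

$$B_n(t)=\{x\in B:|(I-P_n)x|\leqslant t\}$$

increase with $n$. We first show that $B_n(\theta)\to B$. In the space $Z$ let

$$W=\bigcup_\alpha J_\alpha B,\qquad D=\overline{\rm co}\,W,\qquad p_{n,m}(z)=\sup\{|(I-P_n)S_\beta z|:\ \beta(n)=m\}.$$

These seminorms are equi-Lipschitzian and at most $1$ on $W$. By (4), $p_{n,m}$ vanishes on $J_\alpha B$ unless $m=\alpha(n)$. Hence, for each $n$, $D\cap\{p_{n,m}\leqslant\theta\}\to D$ as $m\to\infty$.

By $(V_4)$ there is a diagonal with $D_i:=D\cap\{p_{n_i,m_i}\leqslant\theta\}\to D$. Let $\alpha$ follow it. Then $S_\alpha D=B$ and

$$\operatorname{cl}(S_\alpha D_i)\subset B_{n_i}(\theta)\subset B.$$

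So $B_{n_i}(\theta)\to B$ by $(V_3)$(a) and $(V_2)$. Lemma 1.4, with $A_{k,n}=B_{n_k}(\theta)$, gives $B_n(\theta)\to B$.

Now suppose that $B_n(t)\to B$ for some $t>0$, and put

$$A_{k,n}=B\cap\operatorname{cl}\bigl(P_kB+t(I-P_k)B_n(\theta)\bigr).$$

The set $P_kB+t(I-P_k)B$ equals $\{x:|P_kx|\leqslant1,\ |(I-P_k)x|\leqslant t\}$, and it contains the interior point $0$ of $B$. Thus $(V_3)$ gives $A_{k,n}\to B_k(t)$ as $n\to\infty$, and $\lim_k\lim_nA_{k,n}=B$. For $n\geqslant k$ we have $A_{k,n}\subset B_n(t\theta)\subset B$. Therefore $B_n(t\theta)\to B$ by Lemma 1.4.

By induction $B_n(\theta^k)\to B$ for each $k$. Since $e(B_n(\theta^k),P_nB)\leqslant\theta^k$ and $P_nB\subset B$, another application of Lemma 1.4 proves (a).

(b) Take $\theta$ from Lemma 2.4. For $t>0$ the sets

$$B^n(t)=\overline{\rm co}\bigl(B\cup t(I-P_n)B\bigr)$$

decrease with $n$. Choose $r$ such that $J_\alpha B\subset rB_Z$ for all $\alpha$. Let $\mathscr P$ consist of the seminorms $z\mapsto|S_\beta z|$, and let

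$$W_{n,m}=\bigcup_{\alpha(n)=m}J_\alpha(I-P_n)B,\qquad D=\{z\in rB_Z:|S_\beta z|\leqslant\theta\text{ for all }\beta\}.$$

The seminorm attached to $\beta$ is at most $1$ on $W_{n,m}$, and by (4) it vanishes there unless $m=\beta(n)$. Lemma 2.4 and $(V_4)$ provide a diagonal with $D_i:=\overline{\rm co}(D\cup W_{n_i,m_i})\to D$. Let $\alpha$ follow it. As $\theta J_\alpha B\subset D$, we have $S_\alpha D=\theta B$. Moreover

$$B\subset B^{n_i}(\theta^{-1})\subset\operatorname{cl}(\theta^{-1}S_\alpha D_i).$$

Hence $B^{n_i}(\theta^{-1})\to B$, and $B^n(\theta^{-1})\to B$ by Lemma 1.4.

Suppose that $B^n(t)\to B$ for some $t>0$, and put

$$D_{k,n}=\overline{\rm co}\bigl(B\cup t(I-P_k)B^n(\theta^{-1})\bigr).$$

By $(V_3)$, $D_{k,n}\to B^k(t)$ as $n\to\infty$. For $n\geqslant k$ we have $B\subset B^n(t\theta^{-1})\subset D_{k,n}$. Lemma 1.4 gives $B^n(t\theta^{-1})\to B$.

Thus $B^n(\theta^{-k})\to B$ for each $k$. It follows from $(V_3)$(a) and $(V_1)$ that

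$$\lim_k\lim_n\theta^kB^n(\theta^{-k})=\lim_k\theta^kB=\{0\}.$$

Since $\{0\}\subset(I-P_n)B\subset\theta^kB^n(\theta^{-k})$, Lemma 1.4 proves (b). ∎

*Proof of Theorem 2.2.* The convergences listed are variational by Proposition 1.2. To see that they are distinct, take an infinite-dimensional $X\in\mathfrak B$. An increasing sequence of finite-dimensional subspaces with dense union satisfies $(L)$ and $(U_u)$ with limit $X$, but not $(L_u)$. If $X^*$ is separable, $X$ contains a weakly null sequence $(x_n)$ of unit vectors. The segments $[0,x_n]$ then satisfy $(L_u)$ and $(U)$ with limit $\{0\}$, but not $(U_u)$.

Now let $c$ be variational. Define $c_0$ by taking $(L_u)$ or $(L)$ according as $c$ is lower uniform or not, and $(U_u)$ or $(U)$ according as $c$ is upper uniform or not. By Proposition 2.5, $c_0$ belongs to the list, so it is variational. By Lemma 1.3(a), a bounded sequence converging for $c$ has the same limit for $c_0$. In view of Lemma 1.3(b), it remains to prove that a bounded sequence $(C_n)$ in $\mathscr C(X)$ with $c_0$-limit $C$ converges to $C$ for $c$.

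Suppose first that $X$ has a ramification in $\mathfrak B$. We use the norm $|\cdot|$ and take $M$ such that all the sets lie in $MB$. We construct the two double sequences required by Lemma 1.4 for $E_n=C_n$.

If $c$ is lower uniform we take $A_{k,n}=C$. Otherwise let $G_k=\operatorname{cl}(C+k^{-1}B)$, a subset of $(M+1)B$ with nonempty interior. By Proposition 2.6(a) and $(V_3)$,

$$G_k\cap(M+1)P_nB\to G_k\qquad(n\to\infty),$$

and $G_k\to C$ by $(V_1)$. So $(V_4)$ yields compact convex sets $K_i\subset G_{k_i}$ with $K_i\to C$. Compactness and $(L)$ give $\limsup_ne(K_i,C_n)\leqslant1/k_i$. We take $A_{i,n}=K_i$.

If $c$ is upper uniform we take $D_{k,n}=C$. Otherwise we take

$$D_{k,n}=D_k:=\operatorname{cl}\bigl(C+2M(I-P_k)B\bigr),$$

which converges to $C$ by Proposition 2.6(b) and $(V_3)$(a). For fixed $k$ we have $e(P_kC_n,P_kC)\to0$. Indeed, if not, there would be points $x_n\in C_n$ such that a subsequence of $(P_kx_n)$ converges to a point outside $\operatorname{cl}(P_kC)$. A separating functional composed with $P_k$ would then violate (1). The decomposition

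$$x=x'+(I-P_k)(x-x')+P_k(x-x')\qquad(x\in C_n,\ x'\in C)$$

shows that $e(C_n,D_k)\leqslant e(P_kC_n,P_kC)\to0$. Lemma 1.4 now gives $C_n\to C$.

In general let $\iota:X\to X'$ be an isomorphic embedding with $\|x\|\leqslant\|\iota x\|$, where $X'\in\mathfrak B$ has a ramification in $\mathfrak B$. Then $(\iota C_n)$ converges to $\iota C$ for $c_0$, hence for $c$. Apply Lemma 1.3(c) to this sequence, with a closed ball $D$ of $X$ containing all the $C_n$ and with

$$R^k=\{(x',x)\in X'\times X:\|x'-\iota x\|\leqslant1/k\}.$$

The sets $R^k_D(\iota C_n)$ are within Hausdorff distance $1/k$ of $C_n$. They converge to $R^k_D(\iota C)$, which is within Hausdorff distance $1/k$ of $C$. By $(V_1)$ they may serve as both double sequences in Lemma 1.4, and $C_n\to C$. ∎

## 3. Existence of Ramifications

Let us now verify that the theorem applies to the usual classes. Spreading a basis along the branches of a tree and then restoring reflexivity by interpolation is a known technique (see [1]). We need only a simple case.

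**3.1. LEMMA.** *A space $X$ with a Schauder basis has a separable ramification. It can be chosen with separable dual if the basis is shrinking, and reflexive if $X$ is reflexive.*

*Proof.* Let $(e_n)$ be the basis, let $P_n$ be its projections, with $P_0=0$, and let $\kappa=\sup\|P_n\|$. For a finitely supported function $z:T\to\mathbb R$ put

$$S_\beta z=\sum_nz(\beta|n)e_n,\qquad\|z\|=\sup_{\beta\in\mathscr N}\|S_\beta z\|.$$

Let $Z_0$ be the completion, with unit vectors $(v_s)_{s\in T}$, and set $J_\alpha e_n=v_{\alpha|n}$. Then $S_\beta J_\alpha=P_{\alpha\wedge\beta}$, $\|S_\beta\|\leqslant1$ and $\|J_\alpha\|\leqslant\kappa$. So $Z_0$ is a separable ramification.

Enumerate $T$ so that each sequence comes after its proper initial segments. If $\pi$ is a partial sum projection for this enumeration, then $S_\beta\pi=P_kS_\beta$ for some $k$ depending on $\beta$. Hence $\|\pi\|\leqslant\kappa$, and $(v_s)$ is a basis of $Z_0$.

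Suppose $(e_n)$ is shrinking. Let $\Omega$ be the set of all finite (possibly empty) or infinite sequences of positive integers. Identifying a sequence with the set of its nonempty finite initial segments makes $\Omega$ a compact subset of $\{0,1\}^T$. For finite $\beta$ we define $S_\beta$ and $J_\beta$ as above, keeping only the indices $n\leqslant|\beta|$. The map which assigns to $z$ the function $(\beta,\varphi)\mapsto\varphi(S_\beta z)$ embeds $Z_0$ isomorphically in the space of continuous functions on $\Omega\times(B_{X^*},w^*)$.

Let $(z_i)$ be bounded and coordinatewise null in $Z_0$. For each $\beta$ the same is true of $(S_\beta z_i)$, which is therefore weakly null in $X$. By dominated convergence $(z_i)$ is weakly null. Thus the basis $(v_s)$ is shrinking and $Z_0^*$ is separable.

Suppose finally that $X$ is reflexive, so that its basis is shrinking. Given $\alpha_i\in\mathscr N$ and $x_i\in B_X$, we may pass to a subsequence with $\alpha_i\to\beta$ in $\Omega$ and $x_i\to x$ weakly. Then $J_{\alpha_i}x_i\to J_\beta x$ coordinatewise, hence weakly. By the theorems of Eberlein–Šmulian and Krein, the closed convex hull $W$ of $\bigcup_\alpha J_\alpha B_X$ is weakly compact.

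By [11], a weakly compact symmetric convex set such as $W$ is contained in $j(B_Z)$ for some reflexive space $Z$ and some continuous linear injection $j:Z\to Z_0$. As $j^*$ has dense range, $Z$ is separable. The operators $j^{-1}J_\alpha$ and $S_\alpha j$ make $Z$ a ramification of $X$. ∎

**3.2. PROPOSITION.** *The following classes are ample:*

(a) *the spaces which are finite-dimensional or isomorphic to $E$, where $E$ is a fixed one of the spaces $c_0$, $\ell^p$, $L^p[0,1]$, with $1\leqslant p<\infty$;*

(b) *the separable reflexive spaces;*

(c) *the spaces with separable dual;*

(d) *the separable spaces.*

*Proof.* (a) For $\ell^p$ and $c_0$ take $Z=\ell^p(T)$ and $Z=c_0(T)$, with $J_\alpha$ and $S_\beta$ as in the preceding proof. For $L^p$ take $X=L^p(\{0,1\}^{\mathbb N})$ and $Z=L^p(\{0,1\}^T)$, with the usual product probabilities. Let $J_\alpha$ identify $X$ with the functions of the variables indexed by $\alpha|1,\alpha|2,\dots$. Let $S_\alpha$ be the conditional expectation with respect to these variables, followed by $J_\alpha^{-1}$. By independence, $S_\beta J_\alpha$ is the conditional expectation with respect to the first $\alpha\wedge\beta$ variables.

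(b)–(d) By Zippin's theorems [19], a separable reflexive space embeds in a reflexive space with a basis, and a space with separable dual embeds in a space with a shrinking basis. Every separable space embeds in $C[0,1]$, which has a basis. It remains to apply Lemma 3.1. ∎

By the class of separable Hilbert spaces we mean the class (a) with $E=\ell^2$.

**3.3. COROLLARY.** *There are exactly four variational convergences on the class of separable Hilbert spaces, on the class of separable reflexive spaces, and on the class of spaces with separable dual. There are exactly two on the class of all separable Banach spaces.*

## 4. Application to Metrizability and to the Fenchel Correspondence

So far the two halves of a convergence have been independent. We show that either a metric or the continuity of polarity ties them together. We call $c$ *metrizable* if on each $\mathscr C(X)$, $X\in\mathfrak B$, it is the convergence of some metric.

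**4.1. PROPOSITION.** *On any class, a metrizable variational convergence is lower uniform iff it is upper uniform.*

*Proof.* Take an infinite-dimensional $X\in\mathfrak B$. A normalized basic sequence and the Hahn–Banach theorem provide a bounded biorthogonal system $(x_s,\varphi_s)_{s\in T}$ with $\|x_s\|=1$. Let $(q_k)$ be an enumeration of the rationals. For fixed $n$ the sets

$$T_{n,m}=\{s\in T:|s|\geqslant n,\ s(n)=m\}$$

are disjoint.

We shall use the fact that a left continuous map from $\mathbb R$ to a metric space has only countably many discontinuities. (Each point at which the oscillation exceeds $\varepsilon$ is the right end of an open interval free of such points.)

Suppose $c$ is not lower uniform. Apply Lemma 2.3 to $W=\{0\}\cup\{x_s:s\in T\}$ and to $p_{n,m}=\sup\{\varphi_s:s\in T_{n,m}\}$, and then apply $(V_4)$. Let $\alpha$ follow the diagonal, and put $y_k=x_{\alpha|k}$, $\psi_k=\varphi_{\alpha|k}$. We obtain subsets $D_i$ of $D=\overline{\rm co}\,W$ such that $D_i\to D$ and $\psi_k\leqslant\theta$ on $D_i$ for $k\geqslant n_i$. For $t\in\mathbb R$ let

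$$H(t)=\{x:\psi_k(x)\leqslant\theta\text{ whenever }q_k\geqslant t\},\qquad F(t)=D\cap H(t).$$

As $0\in D\cap\operatorname{int}H(t)$, we have $D_i\cap H(t)\to F(t)$. Let $t_n\to t$ with $t_n\leqslant t$. For fixed $i$ and large $n$, no $q_k$ with $k<n_i$ lies in $[t_n,t[$, so that

$$D_i\cap H(t)\subset F(t_n)\subset F(t).$$

By Lemma 1.4, $F$ is left continuous.

At a point $t$ of continuity we have $F(t+1/n)\to F(t)$. If $t<q_k<t+1/n$, then $y_k\in F(t+1/n)$ and $\psi_k(y_k)=1$, while $\psi_k\leqslant\theta$ on $F(t)$. So $e(F(t+1/n),F(t))$ is bounded away from zero, and $c$ is not upper uniform.

Suppose now that $c$ is not upper uniform. Apply Lemma 2.4 to $\mathscr P=\{\varphi_s:s\in T\}$, $W_{n,m}=\{x_s:s\in T_{n,m}\}$ and $r=1$, and then apply $(V_4)$. Define $y_k$ and $\psi_k$ from the new diagonal as before. We obtain $D_i\to D$, where $y_k\in D_i$ for $k\geqslant n_i$ and $\psi_k\leqslant\theta$ on $D$ for all $k$. Let

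$$F(t)=\overline{\rm co}\bigl(D\cup\{y_k:q_k\geqslant t\}\bigr).$$

If $t_n\to t$ with $t_n\leqslant t$, then $F(t)\subset F(t_n)\subset\overline{\rm co}(F(t)\cup D_i)$ for fixed $i$ and large $n$. By $(V_3)$(b) and Lemma 1.4, $F$ is left continuous.

Let $t$ be a point of continuity and let $t<q_k<t+1/n$. Then $y_k\in F(t)$, while $\psi_k\leqslant\theta$ on $F(t+1/n)$. So $c$ is not lower uniform. ∎

**4.2. THEOREM.** (a) *On an ample class of spaces with separable duals, the metrizable variational convergences are slice convergence and Attouch–Wets convergence.*

(b) *On any class containing a space which is not Asplund, Attouch–Wets convergence is the only metrizable variational convergence.*

*Proof.* Assertion (a) follows from Theorem 2.2 and Proposition 4.1. In case (b), Propositions 2.5 and 4.1 show that $c$ implies $(L_u,U_u)$. The converse implication is $(V_1)$ applied to a constant sequence. ∎

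In particular, no metrizable variational convergence on a class containing $L^1[0,1]$ allows a sequence of finite-dimensional subspaces to converge to $L^1[0,1]$.

We now suppose that $\mathfrak B$ contains the duals of its members. We say that *polarity is continuous* if, for closed convex cones of any $X\in\mathfrak B$, $Q_n\to Q$ implies $Q_n^\circ\to Q^\circ$ in $\mathscr C(X^*)$. Here $Q^\circ=\{\varphi\in X^*:\varphi\leqslant0\text{ on }Q\}$.

For proper lower semicontinuous convex functions, $f_n\to f$ means that the epigraphs converge. We say that *the Fenchel correspondence is continuous* if this implies $f_n^*\to f^*$ in every member of $\mathfrak B$.

The following argument uses the passage to conical hulls of [9], together with an estimate of the type found by Walkup and Wets [17].

**4.3. PROPOSITION.** *If $\mathfrak B$ is stable under duality and polarity is continuous, then $c$ is lower uniform iff it is upper uniform.*

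*Proof.* Let $C_n\to C$ in $MB_X$. Consider the closed convex cones $Q_n=\mathbb R_+(C_n\times\{1\})$ and $Q=\mathbb R_+(C\times\{1\})$ of $X\times\mathbb R$. For $j\in\mathbb N$,

$$Q_n\cap jB=\overline{\rm co}\bigl(\{0\}\cup j(C_n\times\{1\})\bigr)\cap jB.$$

Thus $Q_n\to Q$ by $(V_3)$ and Lemma 1.3(b), and so $Q_n^\circ\to Q^\circ$.

Put $r=1+M$. For $\varphi\in B_{X^*}$ the functional $\ell(x,t)=\varphi(x)-t\,h(\varphi,C_n)$ belongs to $Q_n^\circ\cap rB$. For $x\in C$ and $\ell'\in Q^\circ$ we have

$$\varphi(x)-h(\varphi,C_n)\leqslant(\ell-\ell')(x,1)\leqslant r\|\ell-\ell'\|.$$

Taking the infimum over $\ell'$, and then the supremum over $\varphi$ and $x$, we get

$$e(C,C_n)\leqslant r\,e(Q_n^\circ\cap rB,Q^\circ).$$

Symmetrically $e(C_n,C)\leqslant r\,e(Q^\circ\cap rB,Q_n^\circ)$. So each kind of uniformity implies the other. ∎

**4.4. THEOREM.** *Let $\mathfrak B$ be a class stable under duality, and suppose that one of the following holds:*

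(i) *$\mathfrak B$ is ample and its members are reflexive;*

(ii) *$\mathfrak B$ contains a space which is not Asplund.*

*Then for a variational convergence $c$ on $\mathfrak B$ the following assertions are equivalent:*

(a) *the Fenchel correspondence is continuous;*

(b) *polarity is continuous;*

(c) *$c$ is metrizable;*

(d) *$c$ is Attouch–Wets convergence or, in case* (i) *only, Mosco convergence.*

*Proof.* The equivalence of (c) and (d) is Theorem 4.2. The Fenchel correspondence is continuous for Mosco convergence in reflexive spaces [12, 13] and for Attouch–Wets convergence in all normed spaces [4]. Thus (d) implies (a).

The indicator function of a closed convex cone $Q$ has epigraph $Q\times\mathbb R_+$, and its conjugate is the indicator function of $Q^\circ$. Moreover

$$(Q\times\mathbb R_+)\cap jB=(Q\cap jB)\times[0,j].$$

By $(V_3)$(a) and Lemma 1.3(b), cones therefore converge iff their indicator functions do. Hence (a) implies (b).

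Finally suppose (b) holds. In case (i), Proposition 4.3 excludes $(L_u,U)$ and $(L,U_u)$ from the list of Theorem 2.2. In case (ii), Propositions 2.5 and 4.3 show that $c$ implies $(L_u,U_u)$, and $(V_1)$ gives the converse. ∎

**4.5. COROLLARY.** *On the class of separable Hilbert spaces, and on the class of separable reflexive spaces, Mosco convergence and Attouch–Wets convergence are the only variational convergences for which the Fenchel correspondence is continuous. On the class of all Banach spaces, Attouch–Wets convergence is the only one.*

The diagonal axiom cannot be omitted, even in Hilbert spaces and with continuous polarity.

**4.6. EXAMPLE.** Fix a free ultrafilter on $\mathbb N$. For $X$ in the class of separable Hilbert spaces, let $\widetilde X$ be its ultrapower. For $C\in\mathscr C(X)$, let $\widetilde C\subset\widetilde X$ consist of the classes of bounded sequences of $C$. Declare that $C_n\to C$ when $(\widetilde C_n)$ Mosco converges to $\widetilde C$.

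One has $\widetilde C\cap X=C$, $d(x,\widetilde C)=d(x,C)$ for $x\in X$, and $e(\widetilde C\cap rB,\widetilde D)\leqslant e(C\cap(r+1)B,D)$. The map $C\mapsto\widetilde C$ is increasing and commutes with the operations of $(V_3)$; for intersections this follows from (2). It commutes with polarity by Moreau's decomposition. By Proposition 1.2 and Mosco's theorem we obtain a convergence satisfying $(V_1)$–$(V_3)$ for which polarity is continuous.

In $\ell^2$ the lines $\mathbb Re_n$ converge to $\{0\}$, so this is not Attouch–Wets convergence. The spans of $e_1,\dots,e_n$ coincide with their ultrapowers and hence do not converge to $\ell^2$. So it is not Mosco convergence either.

**4.7. Remark.** Theorem 2.2 concerns convergences defined on an ample class. For Hilbert spaces, $\ell^p$, $L^p$ and $c_0$ this involves only the space itself and finite-dimensional spaces. For an arbitrary separable reflexive space $X$ our proof uses other reflexive spaces. We do not know whether the classification persists on the smallest class containing $X$. Nor do we know whether $(V_2)$ can be omitted from Corollary 4.5.
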